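# Sequence Probability Estimation for Rare-Events Sources with Hidden States

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wagner, Viswanath, and Kulkarni showed that the probability of an i.i.d. string can be estimated from the string itself, even when the alphabet is as large as the string is long. We ask how accurately this can be done when the symbols are dependent. The string is produced by $d$ unknown rare-events sources that take turns according to an unknown stationary ergodic process. We show that the asymptotic minimax error in the normalized log-probability is exactly half of a capacity associated with a Poisson channel. If the $d$ vocabularies are disjoint, the error is $\frac12\beta\log d$, where $\beta$ is the limiting number of distinct symbols per position. The same capacity is the minimax redundancy of encoding the order of the symbols. For $d=2$, we give an estimator that is consistent whenever the dependence exceeds an explicit threshold, and we show that the threshold is sharp.

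## I. Introduction

A universal code estimates the probability of the string that it compresses. Under the usual asymptotic, with a fixed alphabet, the normalized estimate is consistent for every stationary ergodic source. When the alphabet grows in proportion to the block length, universal compression is impossible. Wagner, Viswanath, and Kulkarni [1] found that estimation survives in this *rare-events regime*: the normalized probability of an i.i.d. string can be recovered from the numbers of symbols that appear once, twice, and so on.

These numbers say nothing about the order of the symbols, which matters as soon as the source has memory. We ask how much the order can contribute to the probability of a string without an observer being able to tell.

### A. Modeling Word Order

The symbols in [1] represent words. A standard way to introduce dependence among words is to attach to each position one of a few hidden states, such as a part of speech, a topic, or an author, and to draw the word from a distribution selected by the state. Class-based language models [2] and hidden Markov models have this form. So does a text that switches between the two components of a rare-events two-source in the sense of [1].

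We adopt this model and assume only that the state process is stationary and ergodic. If the states were visible, their law could be learned at negligible cost. The difficulty is that each word is seen a bounded number of times, so its relation to the states is never fully revealed.

### B. Contributions of this Paper

Let $R$ be the amount by which dependence increases the normalized log-probability. Let $I$ be the information per position that visible states would give about how the individual words are used. Let $C$ be the largest $I$ compatible with the word frequencies. We show that

- a single statistic lies asymptotically between $R-I$ and $R$ for every source,
- if the words are distributed symmetrically among the states, then every $R<I$ is realized by a source that cannot be reliably distinguished from an i.i.d. one,
- the minimax estimation error is $C/2$, and the minimax redundancy of encoding a string given its word counts is $C$, and
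- with two states, one estimator is consistent for all sources with $R>I$.

Thus the advantage of estimation over compression found in [1] is confined to the word counts. For the word order, no estimator has a better worst case than compressing and then correcting by half of the redundancy.

The estimators take exponential time, and we give no convergence rates. The least favorable state processes have long but finite memory. We do not determine the minimax error when the states are known to be first-order Markov.

### C. Connections to the Literature

Ohannessian, Tan, and Dahleh [3] extended the method of [1] to a broad class of functionals of i.i.d. sources. The entropy of such a source on an alphabet $A$ can be estimated from order $|A|/\log|A|$ samples [4], [5]. For reversible Markov chains that mix moderately fast, the corresponding number is $|A|^2/\log|A|$ [6].

The closest work is that of Huang, Kakade, Kong, and Valiant [7]. They show that, for some constant $c>0$, fewer than $c|A|$ samples cannot distinguish a two-state hidden Markov source from a uniform i.i.d. one, and hence cannot give its entropy rate. They also learn symmetric, well-separated two-state models to accuracy $\epsilon$ from $O(|A|/\epsilon^2)$ samples. Sanders, Proutière, and Yun [8] recover the classes of a block Markov chain when $n/|A|\to\infty$. These results show that the rare-events regime is the critical one, but they do not evaluate the error within it. For the class of all ergodic state processes, we evaluate it at every ratio $n/|A|$, for every limiting frequency distribution and number of states.

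With disjoint vocabularies the source is a homophonic cipher, and $R=I$ is the balance between redundancy and key entropy in Shannon's unicity distance [9]. Our converse combines the random-coding approximation of output statistics [10] with a truncated second moment, as in the study of block models [11], [12]. Since the state process may not change with $n$, we must reuse one code of fixed length, and we handle this by the symmetrization of Shulman and Feder [13]. Our main statistic adapts the equivalence-class metric of universal decoding [14] to profiles [15]. The appearance of a capacity parallels the redundancy-capacity theorem [16].

### D. Outline

Section II defines the model and the quantities $R$, $I$, and $C$. Section III constructs the estimator, and Section IV shows that it is minimax. Section V treats consistency for two states. Appendices A through D contain the longer proofs for these four sections, and Appendix E contains two general lemmas.

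## II. The Hidden-State Model

Fix $d\ge2$, identify the states with $\mathbb Z_d$, and let $\Delta$ be the set of distributions on $\mathbb Z_d$. The state process $S_1,S_2,\ldots$ is stationary and ergodic. Its law $\mu$ does not depend on $n$, and its marginal $\pi$ is strictly positive. For each $n$ and $s$, let $e_n(\cdot|s)$ be a distribution on a finite alphabet $A_n$. Given $\mathbf S=(S_1,\ldots,S_n)$, the words $X_i\sim e_n(\cdot|S_i)$ are independent. Only $\mathbf X=(X_1,\ldots,X_n)$ is observed. Write
$$p_n(a)=\sum_s\pi(s)e_n(a|s),\qquad x_a=np_n(a),\qquad t_a(s)=\frac{\pi(s)e_n(a|s)}{p_n(a)}.$$
We call $t_a\in\Delta$ the *usage* of the word $a$, and we let $N_a$ be its count in $\mathbf X$.

**Definition 1.** *The joint shadow $J_n$ is the law of $(x_{X_1},t_{X_1})$. The model is a $d$-state rare-events source if $\check c\le x_a\le\hat c$ for all $a$ and $n$, for some positive constants, and $J_n$ converges weakly to a law $J$.*

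We denote the marginals of $J$ by $P$ and $\nu$. The first is the limiting shadow of [1]. Let $\Theta\subseteq\Delta$ be a nonempty closed set that is invariant under the *rotations* $t\mapsto t(\cdot-j)$. Let $\mathcal S(P,\Theta)$ be the class of sources with limiting shadow $P$ and all usages in $\Theta$. Taking $\Theta=\Delta$ imposes no restriction. Taking the vertices of $\Delta$ gives disjoint vocabularies.

Logarithms are natural, and $o_P(1)$ denotes a term that vanishes in probability. The quantity to be estimated is
$$L_n=\frac1n\log\Pr(\mathbf X)+\log n,$$
where $\Pr(\mathbf X)$ is the true probability of the observed string.

**Definition 2.** *A possibly randomized estimator $\hat L_n(\mathbf X)$ has asymptotic error at most $b$ for a source if $|\hat L_n-L_n|\le b+o_P(1)$. It is consistent if this holds with $b=0$.*

### A. Important Limits

For $t_1,\ldots,t_m\in\Delta$, let
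$$\Lambda(t_1,\ldots,t_m)=\sum_{\mathbf s\in\mathbb Z_d^m}\mu(\mathbf s)\prod_{i=1}^m\frac{t_i(s_i)}{\pi(s_i)}.$$
Then $\Pr(\mathbf X)=\Lambda_n\prod_ip_n(X_i)$, where $\Lambda_n=\Lambda(t_{X_1},\ldots,t_{X_n})$. Let $T_i$ be the output of the memoryless channel $t(s)\nu(dt)/\pi(s)$ with input $S_i$. The vector $T_1^m$ has density $\Lambda$ with respect to $\nu^m$, so its relative entropy from $\nu^m$ is
$$D_m=mI(S_1;T_1)-I(S_1^m;T_1^m).\tag{1}$$
This sequence is superadditive, and we call $R=\lim D_m/m$ the *dependence rate*.

**Proposition 1.** *For any source, $\frac1n\log\Lambda_n\to R$ and $L_n\to\int\log x\,dP+R$ in probability and in mean.*

Since $E[L_n]=\log n-H(\mathbf X)/n$, our results apply equally to estimating the normalized entropy.

Next, for $k\ge1$, define
$$\beta_k=\int\frac{e^{-x}x^{k-1}}{k!}\,dP,\qquad f_k(s_1,\ldots,s_k)=\frac1{\beta_k}\int\frac{e^{-x}x^{k-1}}{k!}\prod_{j=1}^kt(s_j)\,dJ.$$
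About $n\beta_k$ words appear $k$ times, and $f_k$ describes the states in which such a word appears. Note that $\sum_kk\beta_k=1$.

**Definition 3.** *Let*
$$H^*(J)=\sum_{k\ge1}\beta_kH(f_k),\qquad I(J)=H^*(J)-\int H(t)\,dJ.$$
*The capacity $C_\Theta(P)$ is the supremum of $I(J)$ over all $J$ with first marginal $P$ and second marginal supported on $\Theta$.*

To interpret this, pick a word uniformly from $A_n$. In the limit, its counts in the $d$ states are the outputs of a Poisson channel with intensities $xt(s)$. Then $I(J)$ is $\lim|A_n|/n$ times the mutual information between $t$ and these counts, given their sum.

**Proposition 2.** *The supremum is attained by a rotation-invariant $J$. For each $l$, the function $C_\Theta$ is weakly continuous on the distributions supported in $[1/l,l]$.*

**Example 1.** For disjoint vocabularies, $H(t)=0$ and $f_k$ is supported on the $d$ constant strings. It is uniform on them if $J$ is rotation-invariant. Thus
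$$C_\Theta(P)=\beta\log d,\qquad\beta=\int\frac{1-e^{-x}}x\,dP.$$
Here $\beta$ is the limiting ratio of distinct words to total words, known in linguistics as the type-token ratio.

**Example 2.** If $\Theta=\Delta$ and $P$ is a point mass at $x$, then $xC_\Theta(P)$ is the capacity of the above channel with total intensity $x$. The asymptotics of the maximin and minimax redundancy of memoryless sources [17] give $xC_\Theta(P)=\frac{d-1}2\log x+O(1)$ as $x\to\infty$.

## III. A Sequence-Probability Estimator

Dependence does not prevent us from estimating functionals of the shadow.

**Proposition 3.** *Let $F$ be weakly continuous on the distributions supported in $[1/l,l]$, for every $l$. There is a statistic that converges in probability to $F(P)$ for every $d$-state rare-events source.*

Let $\hat\zeta_n$ and $\hat C_n$ be such statistics for $\int\log x\,dP$ and $C_\Theta(P)$. It remains to estimate $R$.

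Given a string $\mathbf x$ and a state sequence $\mathbf s$, record for each word in $\mathbf x$ the vector of its counts in the $d$ states. The multiset of these vectors is the *profile* of $(\mathbf x,\mathbf s)$. Let $V(\mathbf s|\mathbf x)$ be the number of state sequences that give the same profile with $\mathbf x$. Let $\Gamma_n$ be the number of profiles of length $n$. With $k=\lceil n^{1/(d+1)}\rceil$, a profile is specified by the multiplicities of the vectors with sum at most $k$, together with a list of at most $n/k$ other vectors. Hence $\log\Gamma_n=O(n^{d/(d+1)}\log n)=o(n)$.

Let $\tau(\cdot)$ denote the number of distinct rearrangements of a sequence. Let $Q_n$ be a subprobability on $\mathbb Z_d^n$ such that $\frac1n\log[Q_n(\mathbf S)/\mu(\mathbf S)]\to0$ in probability for every stationary ergodic $\mu$. The Lempel-Ziv code provides one [18].

**Definition 4.**
$$\hat\Lambda_n=\frac1{\Gamma_n}\sum_{\mathbf s}Q_n(\mathbf s)\frac{\tau(\mathbf s)}{V(\mathbf s|\mathbf X)},\qquad\hat R_n=\frac1n\log\hat\Lambda_n.\tag{2}$$

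A term of (2) is large when $\mathbf s$ is compressible and tends to assign the same states to repetitions of a word. The normalization prevents this from happening by chance.

**Lemma 1.** *If $\mathbf X$ is exchangeable, then $E[\tau(\mathbf s)/V(\mathbf s|\mathbf X)]\le\Gamma_n$ for every $\mathbf s$. In particular, $E[\hat\Lambda_n]\le1$.*

*Proof:* The value $E[1/V(\mathbf s'|\mathbf X)]$ is the same for all $\tau(\mathbf s)$ rearrangements $\mathbf s'$ of $\mathbf s$. The sum of $1/V(\mathbf s'|\mathbf X)$ over all state sequences is the number of profiles compatible with $\mathbf X$. □

**Theorem 1.** *For any $d$-state rare-events source,*
$$R-I(J)-o_P(1)\le\hat R_n\le R+o_P(1).$$

## IV. The Minimax Error

The gap in Theorem 1 cannot be narrowed by any other statistic.

**Theorem 2.** *Let $J$ be a rotation-invariant law on $[\check c,\hat c]\times\Theta$, and let $0<R_0<I(J)$. There are a constant $K$ and sources in $\mathcal S(P,\Theta)$ with limiting joint shadow $J$, one for each dependence rate $R\in[0,R_0]$, with the following properties. The source with $R=0$ is i.i.d. If $\mathbb P_R$ denotes the law of $\mathbf X$ after a uniformly random relabeling of $A_n$, then*
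$$\mathbb P_R(E_n)\le K\sqrt{\mathbb P_0(E_n)}+o(1)\tag{3}$$
*uniformly over sets $E_n$ of strings. Each of the state processes is a function of a finite irreducible Markov chain.*

By Jensen's inequality, (3) also holds for events that involve independent randomization. Note too that relabeling $A_n$ for each $n$ gives another source with the same $J$ and $R$. A bound that holds in probability for all such sources holds under the worst relabeling for each $n$, and therefore under $\mathbb P_R$.

**Theorem 3.** *For every $P$, the estimator $\hat\zeta_n+\hat R_n+\hat C_n/2$ has asymptotic error at most $C_\Theta(P)/2$ on $\mathcal S(P,\Theta)$. No estimator achieves a smaller bound on this class, even if $P$ is known.*

*Proof:* The first claim follows from Proposition 1, Theorem 1, and $I(J)\le C_\Theta(P)$. For the second, we may assume $C_\Theta(P)>0$. Take $J$ from Proposition 2 and $0<R_0<C_\Theta(P)$. Suppose that $\hat L_n$ has error at most $b$ on the class. Then
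$$\hat L_n\le\int\log x\,dP+b+o_P(1)$$
under $\mathbb P_0$, and by (3) also under $\mathbb P_{R_0}$. But under $\mathbb P_{R_0}$,
$$\hat L_n\ge\int\log x\,dP+R_0-b-o_P(1).$$
Thus $b\ge R_0/2$. □

For instance, with $n$ equally likely words divided into two classes, the minimax error is $(1-e^{-1})/2\approx0.316$ bits per word. The same proof shows that any estimator that is consistent for all i.i.d. rare-events sources, including that of [1], has worst-case error at least $C_\Theta(P)$.

We can now compare estimation with compression. Let $\mathbf N=(N_a)_{a\in A_n}$.

**Corollary 1.** *The smallest $b$ for which there are conditional subprobabilities $Q(\cdot|\mathbf N)$ satisfying*
$$\frac1n\log\frac{\Pr(\mathbf X|\mathbf N)}{Q(\mathbf X|\mathbf N)}\le b+o_P(1)$$
*throughout $\mathcal S(P,\Theta)$ is $b=C_\Theta(P)$.*

*Proof:* We have $\tau(\mathbf X)\Pr(\mathbf X|\mathbf N)=\Lambda_n/\Lambda_n'$, where $\Lambda_n'$ is the likelihood ratio of $\mathbf N$ between the state laws $\mu$ and $\pi^n$. The conditional law of $\mathbf N$ depends on $\mathbf S$ only through its type $\hat\pi$. By data processing,
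$$E[\log\Lambda_n']\le nE[D(\hat\pi\|\pi)]+d\log(n+1)=o(n).$$
The negative part of a log-likelihood ratio has mean at most one. Hence $\frac1n\log[\tau(\mathbf X)\Pr(\mathbf X|\mathbf N)]\to R$ in probability.

The choice $Q=\hat\Lambda_n/\tau(\mathbf X)$ is a subprobability by Lemma 1 and achieves $C_\Theta(P)$ by Theorem 1. Conversely, any $Q$ satisfies $\mathbb P_0(\tau(\mathbf X)Q(\mathbf X|\mathbf N)>n)\le1/n$. By (3), this event has vanishing probability under $\mathbb P_{R_0}$, so $b\ge R_0$. □

## V. Two-State Consistency

Theorem 2 concerns sources with $R<I(J)$. When $R>I(J)$, Theorem 1 detects the dependence but still leaves an interval of length $I(J)$ for its size. With two states, this uncertainty can be removed entirely.

**Theorem 4.**
(a) *For $d=2$, there is an estimator that is consistent for every source with $R>I(J)$ and for every i.i.d. rare-events source.*

(b) *For any $d$, let $J$ be rotation-invariant and let $0\le R_1<R_2\le I(J)$. No estimator is consistent for all sources with limiting joint shadow $J$ and $R_1<R<R_2$.*

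*Proof of (b):* Apply Theorem 2 with $R_0\in(R_1,R_2)$, and choose more than $K^2$ distinct rates in $(R_1,R_0)$. A consistent estimator gives disjoint events, one for each rate $R$, whose $\mathbb P_R$-probabilities tend to one. By (3), each has $\mathbb P_0$-probability at least $K^{-2}-o(1)$, which is impossible. □

For (a), we first use (2) to find a function of the words that is correlated with their usage. A separate part of the string then reveals the correlations of the state process up to scale. Finally, the contexts of repeated words reveal the distribution of usages on the reciprocal scale. The unknown scale cancels in $R$.

## Appendix A: Limits

We repeatedly use the fact that, given $\mathbf S$, the words are independent and $e_n(a|s)\le c/n$, where $c=\hat c/\min_s\pi(s)$.

*Proof of Proposition 1:* The ergodic theorem and Chebyshev's inequality, applied conditionally on $\mathbf S$, give $\frac1n\sum_i\log x_{X_i}\to\int\log x\,dP$ in probability. The process $(T_i)$ is stationary and ergodic. For such a process, the normalized log-density with respect to a product measure converges almost surely to the relative entropy rate [19]. Thus $\frac1n\log\Lambda(T_1^n)\to R$.

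Let $\Lambda^\epsilon$ be $\Lambda$ with each argument $t$ replaced by $(1-\epsilon)t+\epsilon\pi$. Then $\Lambda^\epsilon\ge(1-\epsilon)^n\Lambda$. Also, $\Lambda^\epsilon$ integrates to one against any product of laws with mean $\pi$. Hence $E[\Lambda^\epsilon/\Lambda]\le1$, whether the arguments are $(T_i)$ or $(t_{X_i})$. In both cases,
$$\frac1n|\log\Lambda^\epsilon-\log\Lambda|\le-\log(1-\epsilon)+o_P(1).$$
The function $\log\Lambda^\epsilon$ is Lipschitz in each argument, with constant $1/(\epsilon\min_s\pi(s))$ in the maximum norm. Since $J_n\to J$, we can couple the two sequences given $\mathbf S$ so that $\max_iE\|t_{X_i}-T_i\|\to0$. Letting $n\to\infty$ and then $\epsilon\to0$ proves convergence in probability. Convergence in mean follows because $\frac1n\log\Lambda_n$ is bounded above and $\Pr(\Lambda_n<e^{-y})\le e^{-y}$. □

*Proof of Proposition 2:* On the compact set of laws on $[1/l,l]\times\Theta$, each term $\beta_kH(f_k)$ is continuous and at most $l^{k-1}\log d/(k-1)!$. Thus $I$ is uniformly continuous and the supremum is attained. For fixed $P$, $f_k$ is linear in $J$, so $I$ is concave. It is also rotation-invariant, so averaging a maximizer over rotations gives a maximizer.

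Finally, if $P$ and $P'$ are close in Wasserstein distance, transporting the first coordinate carries any $J$ with marginal $P$ to an equally close $J'$ with marginal $P'$. The continuity of $C_\Theta$ follows. □

## Appendix B: The Estimator

*Proof of Proposition 3:* Given $\mathbf S$, let $P_n'$ be the shadow of $p_n'=\frac1n\sum_ie_n(\cdot|S_i)$, that is, the law of $np_n'(a)$ when $a\sim p_n'$. By the ergodic theorem, $\max_a|p_n'(a)/p_n(a)-1|=o_P(1)$, so $F(P_n')\to F(P)$ in probability.

Lemma 5 in Appendix E, with all weights equal to one, estimates the moments of $P_n'$. These determine a compactly supported law. Apply Lemma 6 with $F_m=F$ and $\Omega_l$ the set of laws on $[1/l,l]$. The models of level $l$ consist of independent words with probabilities at most $l/n$ whose average law has its shadow in $\Omega_l$. □

*Proof of Theorem 1:* Lemma 1, applied to the i.i.d. law with marginal $p_n$, gives $E[\hat\Lambda_n/\Lambda_n]\le1$. The upper bound follows from Markov's inequality and Proposition 1.

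For the lower bound, the posterior probability of $\mathbf s$ is $\Lambda_n^{-1}\mu(\mathbf s)\prod_it_{X_i}(s_i)/\pi(s_i)$. Therefore $\hat\Lambda_n/\Lambda_n\ge E[Z|\mathbf X]$, where
$$Z=\frac{Q_n(\mathbf S)}{\mu(\mathbf S)}\cdot\frac{\tau(\mathbf S)\prod_i\pi(S_i)}{\Gamma_n}\cdot\frac1{V(\mathbf S|\mathbf X)\prod_it_{X_i}(S_i)}.$$
With probability at least $1-1/n$, we have $E[Z|\mathbf X]\ge Z/n$. The first two factors of $Z$ are $e^{o_P(n)}$. Since $y\log y$ is continuous and $y\log^2y$ is bounded on $[0,1]$, the ergodic theorem and Chebyshev's inequality give
$$\frac1n\sum_i\log t_{X_i}(S_i)=-\int H(t)\,dJ+o_P(1).$$
It remains to show that $\frac1n\log V(\mathbf S|\mathbf X)\le H^*(J)+o_P(1)$.

Fix $\epsilon$ and $k_0$. Let $\tilde f_k=(1-\epsilon)f_k+\epsilon d^{-k}$ for $k\le k_0$, and let $\tilde f_k=d^{-k}$ otherwise. Write $\mathbf s_a$ for the states at the positions of $a$. The product $\prod_{a:N_a>0}\tilde f_{N_a}(\mathbf s_a)$ is a distribution on $\mathbf s$ that depends only on the profile. It is therefore at most $1/V(\mathbf s|\mathbf X)$.

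Fix a count vector $(k_s)$ with sum $k\ge1$. The Poisson approximation and McDiarmid's inequality [20], both applied given $\mathbf S$, show that the number of words with this vector, divided by $n$, converges in probability to
$$\int\frac{e^{-x}}x\prod_s\frac{(xt(s))^{k_s}}{k_s!}\,dJ.$$
This is $\beta_k$ times the $f_k$-probability of the corresponding type. Hence
$$\frac1n\log V(\mathbf S|\mathbf X)\le\sum_{k\le k_0}\beta_k[H(f_k)-\log(1-\epsilon)]+\sum_{k>k_0}k\beta_k\log d+o_P(1).$$
Let $\epsilon\to0$ and $k_0\to\infty$. □

## Appendix C: Undetectable Dependence

We first construct the words. Partition the support of $J$ into at most $\sqrt n$ cells with vanishing diameters, and choose a point $(x,t)$ in each. For a cell of mass $y$, create $\lfloor ny/(dx)\rfloor$ *groups*. Each group has $d$ words, with $x_a=x$ and with the $d$ rotations of $t$ as usages. Multiply all $x_a$ by the factor $1+o(1)$ that makes their sum $n$, and set $e_n(a|s)=d\,x_at_a(s)/n$. These are distributions, and for uniform $\pi$ the joint shadows converge to $J$.

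Under $\mathbb P_0$, the states are i.i.d. uniform and the words are randomly relabeled. Let $\mathbf S'$ be a conditionally independent copy of $\mathbf S$ given $\mathbf X$. The triples $(X_i,S_i,S_i')$ are exchangeable. Let $\sigma$ be the joint type of $(\mathbf S,\mathbf S')$. Put $\xi=d^2\sigma-1$, and let $\|\xi\|$ be its maximum norm.

**Lemma 2.** *There are $c_1,c_2>0$ such that the event $\mathcal E=\{\sum_aN_a^2\le c_1n\}$ has probability $1-o(1)$ given any state sequence, uniformly, and*
$$\mathbb P_0(\mathcal E,\ \|\xi\|>y)\le4d^2e^{-c_2ny^2}\quad\text{for all }y>0.$$

*Proof:* Draw a Poisson$(2n)$ number of words from each $e_n(\cdot|s)$. With probability $1-o(1)$, each list has length at least $n$, and $\mathbf X$ can be read from the lists. The total counts in the lists are independent Poisson variables with bounded means. Chebyshev's inequality gives the first claim.

To generate $\mathbf S'$, draw a relabeling from its posterior given $\mathbf X$, and then draw each $S_i'$ from the usage that it assigns to $X_i$. The likelihood of a relabeling depends only on the values $x_a$. Hence the posterior is invariant under rotating the words of any group. We may therefore add an independent uniform element of $\mathbb Z_d$ for each group to all the $S_i'$ in that group, without changing the law of $(\mathbf X,\mathbf S,\mathbf S')$.

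Condition on everything except these elements. Then $n\sigma(s,s')$ is a sum of independent terms, one for each group, and its mean is $|\{i:S_i=s\}|/d$. The squared ranges of the terms sum to at most $d\sum_aN_a^2$. Apply Hoeffding's inequality to this sum and to $|\{i:S_i=s\}|$, and take a union bound over $(s,s')$. □

For a set $F$ of positions, let $\psi_F(\cdot)=\mathbb P_0(\mathbf S_F=\cdot\,|\mathbf X)$. Abbreviate $H^*(J)$ to $H^*$.

**Lemma 3.** *For any $\alpha,\delta>0$, there is $c_3>0$ such that for all large $n$ and all $F$ with $|F|\ge\alpha n$,*
$$\mathbb P_0\big(\psi_F(\mathbf S_F)>e^{-(H^*-\delta)|F|}\big)\le e^{-c_3n}.$$

*Proof:* By exchangeability, we may take $F$ to be an initial segment. Define an auxiliary law $\tilde{\mathbb P}$ as follows. Each word independently draws a pair $(x,t)$ uniformly from the list $((x_a,t_a))_{a\in A_n}$, and it occurs a Poisson$(x)$ number of times. Each occurrence independently receives a state from $t$ and is marked with probability $|F|/n$. The marked occurrences are listed in random order, followed by the others in random order.

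Consider the event that the drawn pairs reproduce the original multiset, that there are $n$ occurrences, and that $|F|$ of them are marked. There are at most $d\sqrt n$ distinct pairs, so the method of types shows that this event has probability $e^{-o(n)}$, uniformly in $F$. Conditioning on it gives $\mathbb P_0$. With $Y$ denoting the string together with the number of marks, it follows that
$$\psi_F(\mathbf S_F)\le e^{o(n)}\,\frac{\tilde{\mathbb P}(Y)}{\mathbb P_0(\mathbf X)}\,\tilde{\mathbb P}(\mathbf S_F|Y).\tag{4}$$
The middle ratio has $\mathbb P_0$-mean at most one. It exceeds $e^{\delta|F|/4}$ with probability at most $e^{-\delta\alpha n/4}$.

Under $\tilde{\mathbb P}$, the conditional probability of the marked states given $Y$ factors over the words. Its negative logarithm is thus $\sum_aZ_a$ with $Z_a$ i.i.d. and nonnegative. Their second moments are bounded, since $\tilde{\mathbb P}(Z_a>N_a\log d+y)\le e^{-y}$.

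By the chain rule, keeping each coordinate of a random vector independently with probability $|F|/n$ keeps at least that fraction of its entropy on average. Hence $\sum_a\tilde E[Z_a]\ge|F|H^*(J_n)$, and $H^*(J_n)\to H^*$. Chernoff's bound, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, shows that
$$\sum_aZ_a\ge(H^*-\delta/2)|F|$$
except with exponentially small $\tilde{\mathbb P}$-probability. The conditioning costs only a factor $e^{o(n)}$, so the same holds under $\mathbb P_0$. Substitute into (4). □

We next construct the code. For a function of one or two strings of length $m$, let Sym denote its average over simultaneous permutations of the $m$ positions.

**Lemma 4.** *Let $0<r<\log d$ and $\gamma=\log d-r$. For all large $m$, there is a distribution $W$ on $\mathbb Z_d^m$ with $H(W)\le\gamma m+\log(2d)$ such that*

(i) *its one-dimensional marginals are uniform,*

(ii) *every nontrivial character has $W$-mean at most $e^{-\gamma m/3}$ in modulus, and*

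(iii) *with $\ell=d^mW$ and $\kappa=4(m+1)^{d^2}$,*
$$\mathrm{Sym}\,\ell(\mathbf s)\le\kappa,\qquad\mathrm{Sym}[\ell(\mathbf s)\ell(\mathbf s')]\le\kappa\big(1+e^{rm}1\{\mathbf s'-\mathbf s\text{ is constant}\}\big).$$
*Properties (i)–(iii) also hold for every mixture of $W$ with the uniform distribution.*

*Proof:* Draw $M=\lceil e^{\gamma m}\rceil$ independent uniform codewords. Let $W$ be the law of a randomly chosen codeword plus an independent, uniformly chosen constant string. The entropy bound and (i) are immediate. By Hoeffding's inequality, (ii) fails with probability at most $4d^m\exp(-M^{1/3}/4)=o(1)$.

Averaged over the code, $\ell(\mathbf s)$ has mean one. Separating equal and unequal codeword indices shows that $\ell(\mathbf s)\ell(\mathbf s')$ has mean at most $1+(d^m/M)1\{\mathbf s'-\mathbf s\text{ is constant}\}$. The symmetrized functions depend only on types and joint types, which number at most $\kappa/2$ in all. By Markov's inequality, (iii) fails with probability at most $1/2$. The last claim follows by expanding the mixture. □

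*Proof of Theorem 2:* Choose $r$ with $R_0+\int H(t)\,dJ<r<H^*$. Since $H^*\le\log d$, Lemma 4 applies. Set
$$\delta=\frac{H^*-r}3,\qquad\eta=\min\Big(\frac12,\frac\gamma{6d^2}\Big),\qquad\alpha=\frac{c_2\eta^2}{2r},$$
and take $c_3$ from Lemma 3. None of these constants depends on $m$, which will be large and fixed.

*The state processes.* For $\theta\in[0,1]$, let $W_\theta=\theta W+(1-\theta)d^{-m}$. A block consists of $m$ *coded* states with law $W_\theta$, followed by one independent uniform state. Concatenate independent blocks and apply a uniformly random phase. The result is a stationary function of a finite irreducible Markov chain, with uniform marginals.

The phase carries bounded information. By (1), the dependence rate is therefore
$$\log d-\int H(t)\,dJ-\frac1{m+1}I(S_{\rm block};T_{\rm block}).$$
This is continuous in $\theta$ and vanishes at $\theta=0$. At $\theta=1$ it is at least $r-\int H(t)\,dJ-O(1/m)>R_0$. Every rate in $[0,R_0]$ is thus attained.

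It suffices to prove (3) for a fixed phase, uniformly in $\theta$. Let $B$ be the number of complete blocks, and let $\mathcal L(\mathbf S)$ be the product of $d^mW_\theta$ over their coded parts. The law of $(\mathbf X,\mathbf S)$ has density at most $d^{2m}\mathcal L(\mathbf S)$ with respect to $\mathbb P_0$.

*Truncation.* Consider pairs $(F,\mathbf u)$ in which $F$ is a union of coded parts of complete blocks and $\mathbf u\in\mathbb Z_d^F$ is constant on each part. There are $(d+1)^B$ such pairs, and
$$(\kappa(d+1))^B\le\exp\big(n\,O(m^{-1}\log m)\big).\tag{5}$$
Let $\mathcal G$ be the event that
$$\psi_F(\mathbf S_F+\mathbf u)\le e^{-(H^*-2\delta)|F|}\quad\text{for all pairs with }|F|\ge\alpha n.$$
Since $E_0[\psi_F(\mathbf S_F+\mathbf u)/\psi_F(\mathbf S_F)]\le1$, Lemma 3 gives
$$\mathbb P_0(\mathcal G^c)\le(d+1)^B(e^{-c_3n}+e^{-\delta\alpha n}).$$
Both $\mathbb P_0$ and $\mathcal G$ are invariant under permutations of positions within coded parts. Thus (iii) yields $E_0[\mathcal L(\mathbf S)1_{\mathcal G^c}]\le\kappa^B\mathbb P_0(\mathcal G^c)$. By (5), this tends to zero if $m$ is large. Lemma 2 and the Cauchy-Schwarz inequality, applied to $E_0[\mathcal L(\mathbf S)1_{\mathcal E\cap\mathcal G}|\mathbf X]$, now give
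$$\mathbb P_R(E_n\mid\text{phase})\le o(1)+d^{2m}\sqrt{\mathbb P_0(E_n)\,E_0[\mathcal L(\mathbf S)\mathcal L(\mathbf S')1_{\mathcal E\cap\mathcal G}]}.\tag{6}$$
We bound the last expectation in two parts.

*The part with $\|\xi\|>\eta$.* Symmetrizing again and expanding the product of the bounds in (iii), we find that this part is at most
$$\kappa^B\sum_{(F,\mathbf u)}e^{r|F|}\,\mathbb P_0\big(\mathcal E,\ \mathcal G,\ \|\xi\|>\eta,\ \mathbf S_F'=\mathbf S_F+\mathbf u\big).$$
If $|F|<\alpha n$, Lemma 2 bounds the summand by $4d^2e^{-c_2\eta^2n/2}$. Otherwise, conditioning on $(\mathbf X,\mathbf S)$ and using $\mathcal G$ bounds it by $e^{-\delta\alpha n}$. By (5), the total tends to zero if $m$ is large.

*The part with $\|\xi\|\le\eta$.* Drop the indicator of $\mathcal G$. Given $\mathcal E$ and $\sigma$, the pair $(\mathbf S,\mathbf S')$ is uniform on its joint type class. The probability of given values on the coded parts of complete blocks is their i.i.d.$(\sigma)$ probability times a ratio. The numerator is the i.i.d.$(\sigma)$ probability that the remaining positions complete the type, and the denominator is that of the whole type class.

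At least $B\ge n/(m+1)-2$ positions remain, and $\sigma\ge1/(2d^2)$. By Stirling's formula, the numerator is $O(n^{-(d^2-1)/2})$ and the denominator is $\Omega(n^{-(d^2-1)/2})$. Hence, for a constant $K_1=K_1(m,d)$,
$$E_0[\mathcal L(\mathbf S)\mathcal L(\mathbf S')\mid\mathcal E,\sigma]\le K_1\Phi^B,\qquad\Phi=E_{W_\theta\times W_\theta}\prod_{i=1}^m(1+\xi(s_i,s_i')).$$

Expand the product. The terms of degree one vanish by (i), because $\xi$ sums to zero. For the same reason, $\xi$ is a combination of nontrivial characters of $\mathbb Z_d^2$. Its coefficients have total modulus at most $y=d^2\|\xi\|\le\gamma/6$. By (ii), for large $m$,
$$\Phi\le1+e^{-\gamma m/3}\sum_{j\ge2}\binom mjy^j\le1+e^{-\gamma m/3}m^2y^2e^{my}\le1+\|\xi\|^2.$$
This part is therefore at most $K_1E_0[1_{\mathcal E}e^{n\|\xi\|^2/m}]$. By Lemma 2, that is at most $K_1(1+4d^2)$ once $m\ge2/c_2$. Substituting both parts into (6) proves (3). □

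## Appendix D: The Two-State Estimator

*Proof of Theorem 4(a):* Let $\lambda=\log\log n$ and $n'=\lfloor n/\lambda\rfloor$. Split $\mathbf X$ into three segments, of lengths $n-2n'$, $n'$, and $n'$. Let $\hat\Lambda$ be the statistic (2) for the first segment. If $\hat\Lambda\le n$, output $\hat\zeta_n$. By Lemma 1, this is consistent for i.i.d. sources.

Now suppose that $\epsilon=(R-I(J))/4>0$. The proofs of Proposition 1 and Theorem 1 are unchanged for a segment of length $n-o(n)$. Thus $\hat\Lambda\ge e^{3\epsilon n}$ with probability tending to one. Write
$$\tilde S_i=S_i-\pi(1),\qquad u_a=\frac{t_a(1)-\pi(1)}{\pi(0)\pi(1)},$$
so that $e_n(a|S_i)=p_n(a)(1+\tilde S_iu_a)$. The $u_a$ are bounded, and $\sum_ap_n(a)u_a=0$.

*Step 1: A correlated state sequence.* Draw $\hat{\mathbf S}$ with probability proportional to its term in $\hat\Lambda$. Call $\mathbf s$ *poor* if $|\sum_{i:s_i=j}u_{X_i}|\le\epsilon n$ for both $j=0$ and $j=1$. Fix $\mathbf s$ and $\mathbf S$. The function
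$$\phi(\mathbf X)=1\{\mathbf s\text{ is poor}\}\,\tau(\mathbf s)/V(\mathbf s|\mathbf X)$$
of the first segment is invariant under permutations that preserve $\mathbf s$. Its conditional mean therefore depends on $\mathbf S$ only through the joint type of $\mathbf S$ and $\mathbf s$.

Redraw the states independently, using on each set $\{i:s_i=j\}$ the empirical law of $\mathbf S$ on that set. The joint type is reproduced with probability at least $(n+1)^{-2}$. Relative to i.i.d.$(p_n)$, the resulting string has density $\prod_i(1+b_{s_i}u_{X_i})$ for some $|b_0|,|b_1|\le1$. This is at most $e^{2\epsilon n}$ when $\mathbf s$ is poor. By Lemma 1,
$$E[\phi(\mathbf X)|\mathbf S]\le(n+1)^2e^{2\epsilon n}\Gamma_{n-2n'}.$$
The poor sequences thus contribute at most $(n+1)^2e^{2\epsilon n}$ to $\hat\Lambda$ in expectation. With probability tending to one, $\hat{\mathbf S}$ is not poor.

Let $M_a$ count the positions in the first segment with $X_i=a$ and $\hat S_i=1$. Since $\sum_iu_{X_i}=o_P(n)$, with probability tending to one,
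$$\Big|\sum_aM_au_a\Big|\ge\epsilon n/2.\tag{7}$$

*Step 2: Reweighting.* A new word is drawn with weight $x_a$, which is absent from (7). We cancel it with an estimate of $1/x_a$ of Good-Toulmin type [21]. Let $N_a'$ be the count of $a$ in the second segment, let $k_n=(\log n)/\sqrt\lambda$, and define
$$w(a)=1\{N_a'\le k_n\}\int_0^\lambda(1-yn/n')^{N_a'}dy,\qquad g(a)=\min(M_a,k_n)\,w(a).$$
Then $|g|\le k_n\lambda(2\lambda^2)^{k_n}=n^{o(1)}$. Removing the indicator changes $E[w(a)|\mathbf S]$ by at most $\lambda\sum_{k>k_n}(2c\lambda^2)^k/k!=o(1)$. With the product taken over the second segment, the ergodic theorem gives, uniformly in $a$,
$$E[w(a)|\mathbf S]=\int_0^\lambda\prod_i\Big(1-\frac{yn\,e_n(a|S_i)}{n'}\Big)dy+o(1)=\frac1{x_a}+o_P(1).$$

Let $\rho=\sum_ap_n(a)g(a)u_a$. Changing one word in the second segment changes $\rho$ by at most $n^{-1+o(1)}$. Also, $\max_aM_a\le k_n$ except with probability $O(nc^k/k!)=o(1)$, where $k=\lceil k_n\rceil$. McDiarmid's inequality gives $\rho=\frac1n\sum_aM_au_a+o_P(1)$. By (7), with probability tending to one,
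$$\epsilon/4\le|\rho|\le1+\max_a|u_a|.\tag{8}$$

*Step 3: Moments.* Condition on $\mathbf S$ and $g$. Index the third segment cyclically by $\mathbb Z_{n'}$, call its words $Y_i$, and let $\bar S$ be the average of $\tilde S_i$ over it. Thus $\bar S=o_P(1)$. Put
$$p'(a)=p_n(a)(1+\bar Su_a),\qquad z_i=\rho(\tilde S_i-\bar S),\qquad v_a=\frac{u_a}{\rho(1+\bar Su_a)}.$$
With $\bar g=\sum_ap'(a)g(a)$, we have
$$\Pr(Y_i=a)=p'(a)(1+z_iv_a),\qquad E[g(Y_i)]=\bar g+z_i,\qquad\sum_iz_i=0.\tag{9}$$

The parameter of this model is $\omega=(\mu',J')$. Here $\mu'$ is the law of the periodic sequence $(z_i)$ under a uniformly random shift, and $J'$ is the law of $(np'(a),v_a)$ for $a\sim p'$. Let $\Omega_l$ be the compact set of pairs consisting of a stationary law on $[-l,l]^{\mathbb Z}$ and a law on $[1/l,l]\times[-l,l]$. By (8), there is a fixed $l$ such that $\omega\in\Omega_l$ with probability tending to one.

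For finite $B\subset\mathbb Z$, let $c_B=E_{\mu'}\prod_{i\in B}z_i$. We claim that the quantities
$$c_B\quad\text{and}\quad(c_{B\cup\{0\}})^j\int x^{k-1}v^j\,dJ'\qquad(0\notin B,\ k\ge1,\ 0\le j\le k)\tag{10}$$
can be estimated from $g$ and $(Y_i)$. The estimates are uniformly consistent over models (9) with $\omega\in\Omega_l$ and with $g$ bounded as in Step 2.

Lemma 5 with $k=1$ and weight $g(Y_{i+1})$ estimates $\bar g$. With weight $\Pi_i=\prod_{b\in B}(g(Y_{i+b})-\bar g)$, it estimates $c_B$. By (9),
$$\frac1{n'}\sum_i\Pr(Y_i=a)E[\Pi_i-c_B]=p'(a)v_ac_{B\cup\{0\}}.$$
So Lemma 5, with $j$ weights equal to $\Pi_i-c_B$ and $k-j$ weights equal to one, estimates the second quantity in (10). Replacing $\bar g$ and $c_B$ in the weights by their estimates changes each statistic by at most $n^{-1/3+o(1)}$ times its unweighted version, which is bounded with probability tending to one. This proves the claim.

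Define the continuous functions
$$F_m(\omega)=\frac1m\int\Psi\log|\Psi|\,d(J')^m,\qquad\Psi=\sum_{B\subseteq\{1,\ldots,m\}}c_B\prod_{i\in B}v_i.$$
These are determined by (10). Indeed, by stationarity (10) gives every $c_B$. If $c_B=0$ for all nonempty $B$, then $F_m=0$. Otherwise some $c_{B\cup\{0\}}$ is nonzero, and (10) gives all joint moments of $(x,xv)$, which determine $J'$.

Lemma 6 now provides $m_n\to\infty$, with $m_n\le\log\log n$, and a statistic $\hat F_n=F_{m_n}(\omega)+o_P(1)$. We output $\hat\zeta_n+\hat F_n$. None of these constructions uses $\epsilon$ or any other property of the source.

*Step 4: The limit.* It remains to show that $F_{m_n}(\omega)\to R$ in probability. Let $\mu_n$ be the law of the periodically repeated states of the third segment under a uniformly random shift. By (9), $mF_m(\omega)$ is the quantity (1) for the state law $\mu_n$ and the channel $e_n$. Call it $D_{n,m}$. Also let
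$$D_m'=mH(S_1|T_1)-H(S_1^m|T_1^m),$$
and let $D_{n,m}'$ be its analogue for $\mu_n$ and $e_n$. All four sequences are nonnegative and superadditive in $m$.

The usage of a word is a sufficient statistic for its state. Hence, for fixed $m$, these quantities are continuous functions of the $m$-dimensional state marginal and the law of the usage. The ergodic theorem gives $D_{n,m}\to D_m$ and $D_{n,m}'\to D_m'$ in probability. With $R'=\lim D_m'/m$, superadditivity then yields
$$D_{n,m_n}/m_n\ge R-o_P(1),\qquad D_{n,m_n}'/m_n\ge R'-o_P(1).\tag{11}$$

The two left-hand sides add up to $H_{\mu_n}(S_1)-H_{\mu_n}(S_1^{m_n})/m_n$. For an ergodic finite-alphabet process, the normalized empirical entropy of $m$-blocks in a sample of length $n'$ converges to the entropy rate $h(\mu)$ when $m\to\infty$ and $m=o(\log n')$ [22], [23, Sec. II.3]. The fewer than $m_n$ blocks that wrap around do not affect this limit. So the sum converges to $H(\pi)-h(\mu)=R+R'$, and both inequalities in (11) are asymptotically equalities. □

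## Appendix E: Ancillary Results

**Lemma 5.** *Let $n/\log n\le n'\le n$, and let $Y_i$, $i\in\mathbb Z_{n'}$, be independent words with $\Pr(Y_i=a)\le c/n$. Fix $k\ge1$ and a finite set $B\subset\mathbb Z\setminus\{0\}$. For $1\le j\le k$, let the weight $G_{j,i}$ be a function of $(Y_{i+b})_{b\in B}$ bounded by $n^{o(1)}$. Define*
$$U=\frac{n^{k-1}}{(n')^k}\sum1\{Y_{i_1}=\cdots=Y_{i_k}\}\prod_{j=1}^kG_{j,i_j},$$
*where the sum is over tuples for which the sets $i_j+(B\cup\{0\})$ are disjoint. With probability tending to one,*
$$\Big|U-n^{k-1}\sum_a\prod_{j=1}^k\frac1{n'}\sum_i\Pr(Y_i=a)E[G_{j,i}]\Big|\le n^{-1/3}.$$
*The convergence is uniform given $c$, $k$, $B$, and the bound on the weights.*

*Proof:* By independence, the centering term is $E[U]$ plus corresponding terms for the omitted tuples. These tuples are a fraction $O(1/n')$ of all tuples, and each contributes at most $n^{o(1)}(c/n)^{k-1}$ before normalization. The difference is therefore at most $n^{-1+o(1)}$.

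Let $U'$ omit the terms in which the repeated word occurs more than $\log n$ times. Such a word exists with probability smaller than any power of $1/n$, while $U$ and $U'$ are polynomially bounded. It thus suffices to treat $U'$. Changing one $Y_i$ affects $O(\log^kn)$ nonzero terms of $U'$, and so changes it by at most $n^{-1+o(1)}$. McDiarmid's inequality completes the proof. □

**Lemma 6.** *Let $\Omega_1\subseteq\Omega_2\subseteq\cdots$ be compact metric spaces. Let $h_1,h_2,\ldots$ and $F_1,F_2,\ldots$ be real functions that are continuous on each $\Omega_l$, and suppose that the values of all the $h_j$ determine each $F_m$. For each $n$, suppose that there are nested families of models of levels $l=1,2,\ldots$, in which each model of level $l$ has a parameter $\omega\in\Omega_l$. Suppose also that there are statistics with $\hat h_{n,j}=h_j(\omega)+o_P(1)$ uniformly on each level.*

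*Then there are integers $m_n\to\infty$, with $m_n\le\log\log n$ for large $n$, and statistics with $\hat F_n=F_{m_n}(\omega)+o_P(1)$ uniformly on each level.*

*Proof:* By compactness, for each $m$ there is $j_m$ with the following property. If two points of $\Omega_m$ have values of $h_j$ within $2/j_m$ for all $j\le j_m$, then their values of $F_m$ are within $1/m$. There is also $n_m$ such that, for $n\ge n_m$ and every model of level $m$,
$$|\hat h_{n,j}-h_j(\omega)|<1/j_m\quad\text{for all }j\le j_m$$
with probability at least $1-1/m$.

Let $m_n$ grow so slowly that $n\ge n_{m_n}$ and $m_n\le\log\log n$. In a fixed dense sequence in $\Omega_{m_n}$, take the first point that satisfies the displayed inequalities with $m=m_n$. Output the value of $F_{m_n}$ there, or zero if there is no such point. □
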